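# Optimal Simple Regret for Cost-Aware Bayesian Optimization via Localization and Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal simple regret of noisy Bayesian optimization with known, varying evaluation costs. Paria et al. (2020) bound the regret of the best point evaluated within budget $\Lambda$ by $O(\sqrt{\beta\gamma\lambda_{\max}/\Lambda})$, and later work gives $\tilde O(\Lambda^{-1/2})$ for smooth priors. For a Matérn prior of smoothness $\nu\ne2$ in dimension $d$, we show that the optimal order is exactly $\Lambda^{-a}$, where $a=1/2+\nu/d$ if $\nu<2$ and $a=1-1/\nu+2/d$ if $\nu>2$. On the torus we also determine the dependence on the cost function $\lambda$: the optimal regret is asymptotically of order $\Lambda^{-a}\int\lambda^a$, with constants independent of $\lambda$. The algorithm does not know the budget. For the squared exponential prior we give nearly matching bounds, which show that a cheap region lowers the regret even when the maximizer lies elsewhere.

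**Keywords:** Bayesian Optimization, Evaluation Costs, Simple Regret, Lower Bounds

## 1. Introduction

Experiments in materials design and model tuning are noisy, and their prices can differ by orders of magnitude. Cost-aware Bayesian optimization (BO) therefore measures progress against the total amount spent. Paria et al. (2020) proposed the algorithm CostIDS for this setting. Their Theorem 4 yields

$$\mathbb E[s_\Lambda]=O\Big(\sqrt{\mathbb E[\beta_{t_\Lambda}\gamma_{t_\Lambda}]\,\lambda_{\max}/\Lambda}\Big).\tag{1}$$

Here $t_\Lambda$ is the number of evaluations made within budget $\Lambda$, $\beta_t$ is logarithmic in $t$, $\gamma_t$ is the maximum information gain, and $\lambda_{\max}$ is the largest cost.

The simple regret $s_\Lambda$ in (1) is the regret of the best evaluated point. It is usually bounded by the average regret of all evaluated points. That step loses a polynomial factor, because an optimizer can use its budget in two ways. It can *localize* the maximizer as accurately as the noise permits, and it can then *search* the remaining region with many distinct evaluations. We show that these two gains multiply, and that no policy obtains more.

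**Our Contributions.** For Matérn priors with $\nu\neq2$, we replace (1) by a bound of order $\Lambda^{-a}$ with $a>1/2$, and we prove a matching lower bound for all policies. Neither bound has a logarithmic factor. On the torus, we replace $\lambda_{\max}$ by $\|\lambda\|_p$ for any $p>a$ at every budget, and by the optimal quantity $\|\lambda\|_a$ asymptotically. We also examine the suggestion of Paria et al. that cheap informative evaluations can give faster rates. Cheap evaluations away from the maximizer have no asymptotic effect, beyond constants, under a Matérn prior. They have a polynomial effect under the squared exponential (SE) prior.

**Advantages and Limitations.** The bounds hold in expectation over the prior. They allow rough sample paths and, on the torus, unbounded costs. They improve the simple-regret half of the theorem of Paria et al., which is that paper's stated objective. We make no claim about cumulative regret, or about the regret of a single point that the optimizer must report. The value $\nu=2$ is not covered.

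## 2. Related Work

Bound (1) builds on Srinivas et al. (2010). With the information-gain estimate of Vakili et al. (2021), it is $\tilde O(\Lambda^{-\nu/(2\nu+d)})$ for Matérn priors. For unit costs, cumulative regret $\tilde O(\sqrt T)$ was obtained in one dimension by Scarlett (2018) and for Brownian motion by Wang et al. (2022). For smooth priors in higher dimensions, it was obtained with high probability by Iwazaki (2025) and Takeno and Iwazaki (2026), and in expectation by Zheng (2026). These results give simple regret $\tilde O(T^{-1/2})$. Scarlett's $\Omega(\sqrt T)$ lower bound shows that averaging cannot do better in general.

Two other rates are relevant. A uniform grid ignores the observations and gives $\tilde O(T^{-\min(\nu,2)/d})$; see Grünewälder et al. (2010) for grid bounds under Hölder covariances. For a strongly concave function of smoothness $\nu\ge2$, Polyak and Tsybakov (1990) obtained the rate $T^{-(1-1/\nu)}$. Our exponent exceeds all of these.

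Cost-aware acquisition functions were studied by Snoek et al. (2012), Lee et al. (2020), Astudillo et al. (2021) and Xie et al. (2024). These works do not give regret rates for the priors considered here.

Several of our tools have precedents:

- Rank-based tree search appears in Bartlett et al. (2019), local polynomial fits in Shekhar and Javidi (2020), and hedging over search widths in Li et al. (2018).
- Near-optimal cells were counted for Brownian motion by Grill et al. (2018), and for smooth priors by Zheng (2026).
- Our search for smooth priors uses the proximal parametrization of Minty (1962).
- Our lower bound for rough priors uses stationarity to relate persistence probabilities to the location of the maximum, an idea due to Molchan (1999).

## 3. Background

**Gaussian Processes.** The domain $\mathcal X$ is the cube $[0,1]^d$ or the torus $\mathbb R^d/\mathbb Z^d$. The objective $f$ is a continuous, centered, stationary Gaussian process. Evaluating $x$ costs $\lambda(x)$ and returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. The maximizer $x^*$ is almost surely unique (Kim and Pollard, 1990, Lemma 2.6). We write $f^*=f(x^*)$ and $\Delta(x)=f^*-f(x)$.

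The Matérn covariance with smoothness $\nu$ and inverse length scale $\varkappa$ is

$$\kappa(x,x')\propto\int_0^\infty e^{-|x-x'|^2/(4t)}\,t^{\nu-1}e^{-\varkappa^2t}\,dt.\tag{2}$$

On the torus we periodize (2) and regard $f$ and $\lambda$ as periodic functions. The SE covariance is $\exp(-|x-x'|^2/(2l^2))$.

**Notation.** Set

$$a=\begin{cases}\frac12+\frac\nu d,&\nu<2,\\[2pt] 1-\frac1\nu+\frac2d,&\nu>2.\end{cases}$$

A *cell of level $j$* is a closed dyadic cube of side $r_j=2^{-j}$. For a cell $Q$, we write $3Q$ for its concentric triple and $|Q|$ for its volume. The closed sup-norm ball of radius $r$ about $x$ is $Q(x,r)$. We put $\|\lambda\|_p=(\int\lambda^p)^{1/p}$. Constants $c,C$ may depend on the kernel, $d$, $\sigma$ and any indicated subscript. They never depend on $\lambda$ or $\Lambda$.

## 4. Cost-aware Beam Search

Fix a price threshold $\theta$ and let $E=\{\lambda\le\theta\}$. This set is closed under Assumption 1 below. Call a cell $Q$ *admissible* if $|E\cap Q|\ge|Q|/2$.

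Let $\mathcal P$ be the space of polynomials of degree at most $\lfloor\nu\rfloor$. To *fit* an admissible cell of level $j$, choose $\dim\mathcal P$ nodes in $E\cap Q$ that maximize the absolute interpolation determinant. Evaluate each node $\lceil4^{\nu j}\rceil$ times, and let $\hat f_Q\in\mathcal P$ interpolate the averages.

The routine $\mathrm{Run}(J,u,\theta)$ has integer depth $J\ge0$ and width $u\ge1$. It consists of two stages.

**Localization.** At level $0$, the only candidate is the unit cell, if it is admissible. At level $j\ge1$, the candidates are the admissible children of the cells retained at level $j-1$. For $j=0,\dots,J$, fit all candidates and retain the $u(1+J-j)$ with the largest $\max_Q\hat f_Q$, or all of them if there are fewer.

**Search.** Put $r=r_J$, $J'=J+\lceil2\nu J/d\rceil$ and $h=r_{J'}$. Treat each cell $Q$ retained at level $J$ as follows.

- If $\nu<2$, then for each $y\in Q\cap h\mathbb Z^d$, evaluate a point of $E$ nearest to $y$ in the sup norm.
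- If $\nu>2$, put $\mu=ur^{\nu-2}$ and
$$G_y(x)=\hat f_Q(x)-\tfrac\mu2|x-y|^2,\qquad y\in3Q\cap h\mathbb Z^d.$$
For each $y$ and each face $F$ of $\mathcal X$, consider the connected components of the sets $\{x\in Q\cap F:G_y(x)\ge t\}$, $t\in\mathbb R$. Among those that meet $E$, take the ones that are minimal under inclusion, and evaluate one point of $E$ in each.

Faces of all dimensions are included, and the torus is its own only face. When $E=\mathcal X$, the second rule evaluates local maximizers of $G_y$.

Say that $\theta$ is *sufficient* on the torus if every cell containing $x^*$ is admissible. On the cube, say that it is sufficient if $\theta\ge\lambda_{\max}$. In both cases $x^*\in E$.

**Proposition 1** *Let the prior be Matérn with $\nu\ne2$. Then $\mathrm{Run}(J,u,\theta)$ costs at most $C_0u\theta4^{\nu J}$. There is an event $\mathcal G$, with $\mathbb P(\mathcal G^c)\le C_qu^{-q}$ for every $q\ge1$, such that on $\mathcal G$, if $\theta$ is sufficient, the run evaluates a point with*

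$$\Delta(x)\le Cu^3\,\Gamma\,4^{-a\nu J}.$$

*The variable $\Gamma$ depends only on $f$ and has a finite moment of some order above one. On the torus, $\mathcal G$ and $\Gamma$ are jointly independent of $x^*$.*

The routine $\mathrm{Block}(B,\theta)$ hedges over the width. For $u=2,4,8,\dots$, it performs $\mathrm{Run}(J,u,\theta)$ with the largest $J\ge0$ such that $C_0u\theta4^{\nu J}\le B/u$. It skips $u$ if no such $J$ exists. A block costs at most $B$.

**CostBeam.** The algorithm proceeds in epochs $B=2^i\lambda_{\min}$, $i\ge0$, and always uses fresh evaluations. On the cube, an epoch is $\mathrm{Block}(B,\lambda_{\max})$.

On the torus, fix $p>a$ with $\|\lambda\|_p<\infty$. For $k\in\mathbb Z$, put $\theta_k=2^k\|\lambda\|_p$ and $w_k=(1+|k|)^{-2}/3$. Let $k^*$ be the least $k$ for which $\theta_k$ is sufficient. Fix a sequence that visits every point of a countable dense set infinitely often. An epoch has three steps.

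1. Perform $\mathrm{Block}(w_kB,\theta_k)$ for every $k$ with $\theta_k\ge\lambda_{\min}$.
2. Evaluate the longest prefix of the fixed sequence that costs at most $B$. Let $\hat k$ be a posterior mode of $k^*$ given these observations.
3. Perform $\mathrm{Block}(B,\theta_{\hat k})$.

## 5. Regret Bounds

**Assumption 1** *The cost $\lambda:\mathcal X\to(0,\infty)$ is known and lower semicontinuous. In particular, $\lambda_{\min}>0$.*

**Definition 2 (Simple regret)** *Following Paria et al. (2020), let*

$$t_\Lambda=\max\Big\{t:\sum_{i\le t}\lambda(x_i)\le\Lambda\Big\},\qquad s_\Lambda=\min_{i\le t_\Lambda}\Delta(x_i).$$

*If $t_\Lambda=0$, set $s_\Lambda=f^*-\min f$. Let $\mathrm{OPT}(\Lambda)$ be the infimum of $\mathbb E[s_\Lambda]$ over all adaptive randomized policies, including those that know $\Lambda$.*

**Theorem 3 (Upper bound)** *Let the prior be Matérn with $\nu\ne2$. On the cube, if $\lambda_{\max}<\infty$, CostBeam satisfies*

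$$\mathbb E[s_\Lambda]\le C(\lambda_{\max}/\Lambda)^a\qquad\text{for all }\Lambda>0.$$

*On the torus, if $\|\lambda\|_p<\infty$ for some $p>a$, it satisfies*

$$\mathbb E[s_\Lambda]\le C_p(\|\lambda\|_p/\Lambda)^a\quad\text{for all }\Lambda>0,\qquad \limsup_{\Lambda\to\infty}\Lambda^a\,\mathbb E[s_\Lambda]\le C\int\lambda^a.$$

**Theorem 4 (Lower bound)** *Let the prior be Matérn with $\nu\ne2$. Then*

$$\liminf_{\Lambda\to\infty}\Lambda^a\,\mathrm{OPT}(\Lambda)\ge\begin{cases}c\,\lambda_{\min}^a&\text{on the cube},\\ c\int\lambda^a&\text{on the torus}.\end{cases}$$

*The integral may be infinite.*

For the SE prior, localization can be paid for at the price of a cheap region. Only the search is paid for at the price near the maximizer.

**Theorem 5 (Cheap evaluations)** *Let the prior be SE on the cube. Let $U,V$ be subcubes with nonempty interior, and let $0<\lambda_0\le\lambda_1$. Constants may also depend on $U$ and $V$.*

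*(i) Suppose $\lambda\le\lambda_0$ on $U$ and $\lambda\le\lambda_1$ everywhere. For each $\epsilon\in(0,1)$, a policy that does not know $\Lambda$ attains*

$$\mathbb E[s_\Lambda]\le C_\epsilon(\lambda_0/\Lambda)^{1-\epsilon}(\lambda_1/\Lambda)^{2/d}\qquad\text{for }\Lambda\ge C_\epsilon\lambda_1.$$

*(ii) Suppose $\lambda\ge\lambda_0$ everywhere and $\lambda\ge\lambda_1$ on $V$. Then*

$$\mathrm{OPT}(\Lambda)\ge c\,(\lambda_0/\Lambda)(\lambda_1/\Lambda)^{2/d}\qquad\text{for }\Lambda\ge\lambda_1.$$

## 6. Examples

The table lists exponents of $1/\Lambda$ for bounded costs, ignoring logarithms in the earlier bounds.

| $(\nu,d)$ | Bound (1) | Zheng (2026) | Uniform grid | Theorems 3 and 4 |
|---|---|---|---|---|
| $(5/2,\,3)$ | $5/16$ | $1/2$ | $2/3$ | $19/15$ |
| $(5/2,\,10)$ | $1/6$ | $1/2$ | $1/5$ | $4/5$ |
| $(3/2,\,6)$ | $1/6$ | – | $1/4$ | $3/4$ |

For an unbounded cost, take $\lambda(x)=\operatorname{dist}(x,0)^{-b}$ on the torus, with $b>0$ and $\lambda(0)=1$. Bound (1) is then vacuous. Theorems 3 and 4 show that the rate $O(\Lambda^{-a})$ is attainable if and only if $b<d/a$.

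## 7. Conclusion

We found the exact order of the simple regret of cost-aware BO under Matérn priors, together with its dependence on the cost function on the torus. Three questions remain open: the exact order at $\nu=2$, the sharp cost dependence on the cube, and the subpolynomial factor for the SE prior.

## Appendix A. Gaussian Processes

We use two standard results.

*Cameron–Martin formula.* Let $\psi$ belong to the reproducing kernel Hilbert space (RKHS) of $f$. There is a centered Gaussian variable $\ell_\psi$, with variance $\|\psi\|^2$ and $\operatorname{Cov}(\ell_\psi,f(x))=\psi(x)$, such that

$$\mathbb E\,\Phi(f+\psi)=\mathbb E\big[\Phi(f)e^{\ell_\psi-\|\psi\|^2/2}\big].$$

*Sobolev inequality.* On a cube of side $r$, $\sup|g|^2$ is at most $C$ times the average of $|r^{|\alpha|}\partial^\alpha g|^2$ over the cube and over $|\alpha|\le d$.

Split the integral (2) into the ranges $t>1/4$ and $4^{-j-1}<t\le4^{-j}$, $j\ge1$. This writes $f=\sum_{j\ge0}f_j$ as a sum of independent smooth stationary fields. Differentiating their covariances gives

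$$\operatorname{Var}\partial^\alpha f_j(x)\le C_\alpha r_j^{2(\nu-|\alpha|)}.\tag{3}$$

For $J\ge-1$, the tail $z_J=\sum_{j>J}f_j$ has spectral density comparable to $(4^J+|\omega|^2)^{-\nu-d/2}$, uniformly in $J$. On the torus the same holds for its Fourier weights. Let $r\le\min(r_J,1/8)$, and let $\psi$ be supported in a cube of side $4r$. Plancherel's identity gives

$$|\partial^\alpha\psi|\le r^{\nu-|\alpha|}\ \text{ for all }|\alpha|\le\lceil\nu+d/2\rceil\quad\Longrightarrow\quad\|\psi\|_{\mathrm{RKHS}(z_J)}\le C.\tag{4}$$

Fix $m=\lceil\nu+d/2\rceil+d$. For $v\ge1$, let $A_j(v)=\{x\in\mathcal X:\Delta(x)\le vr_j^\nu\}$. Let $M_j(v)$ be the least number of cubes of side $r_j$, not necessarily dyadic, that cover $A_j(v)$. Define

$$\xi_{i,j}(v)=\sup\big\{r_i^{|\alpha|-\nu}|\partial^\alpha f_i(y)|:\ |\alpha|\le m,\ x\in A_j(v),\ y\in Q(x,4r_j)\big\},$$

$$N_j=\sup_{v\ge1}\frac{M_j(v)}{v^{1+d/\nu}},\qquad X_j=\sup_{i\ge0,\ v\ge1}\frac{\xi_{i,j}(v)}{\sqrt v\,(1+|i-j|)}.$$

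On the torus these variables are translation invariant. By stationarity, $x^*$ is then uniform and independent of all translation-invariant functionals of $(f_j)_j$.

**Lemma 6** *For each $q\ge1$, $\mathbb E N_j^q+\mathbb E X_j^q\le C_q$ for all $j$. The same holds for the field $r_J^{-\nu}z_J(r_J\,\cdot)$ on the unit cube, uniformly in $J\ge0$.*

**Proof** We use only (3) and (4), so the argument also applies to the rescaled tails. For a cell $Q$ of level $j$, let $\mathcal E_Q(v)$ be the event that $Q$ meets $A_j(v)$. Put

$$n_j(v)=\sum_Q\mathbf 1_{\mathcal E_Q(v)},\qquad m_q=\max_{i\le j}\mathbb E\,n_i(1)^q<\infty.$$

Passing to ancestors gives

$$n_j(v)\le Cv^{d/\nu}n_i(1),\qquad i=\big(j-\lceil\nu^{-1}\log_2v\rceil\big)_+.\tag{5}$$

*Step 1: decoupling.* Let $\ell$ be centered and jointly Gaussian with $f$. Suppose $\operatorname{Var}\ell\le1$ and $\sup_x|\operatorname{Cov}(\ell,f(x))|\le r_j^\nu$. We claim that

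$$\mathbb E\big[e^{\ell^2/4};\mathcal E_Q(v)\big]\le\pi_Q(v):=\int e^{-s^2/4}\,\mathbb P\big(\mathcal E_Q(v+2|s|+2)\big)\,ds.\tag{6}$$

By adding independent noise and using Jensen's inequality, we may assume $\operatorname{Var}\ell=1$. Write $f=f^\perp+\ell\operatorname{Cov}(\ell,f)$, with $f^\perp$ independent of $\ell$. Changing $\ell$ from $s$ to any value in $[-1,1]$ changes each gap by at most $(2|s|+2)r_j^\nu$. Since $\mathbb P(|\ell|\le1)>1/2$,

$$\mathbb P(\mathcal E_Q(v)\mid\ell=s)\le2\,\mathbb P(\mathcal E_Q(v+2|s|+2)).$$

Integrating over $s$ proves (6). By (5), $\sum_Q\pi_Q(v)\le Cv^{d/\nu}m_1$.

*Step 2: counting.* Levels $j<3$ have boundedly many cells, so let $j\ge3$. Choose a smooth bump $0\le\psi_Q\le2r_j^\nu$ that equals $2r_j^\nu$ on $Q$ and is supported in $3Q$. By (4), it can be chosen with RKHS norm at most $C$.

On $\mathcal E_Q(1)$, every maximizer of $f+\psi_Q$ lies in $3Q$. Moreover, every point of $A_j(1)$ has gap at most $3r_j^\nu$ for $f+\psi_Q$. Put $Y=\max\{|\ell_{\psi_Q}|:x^*\in3Q\}$. The Cameron–Martin formula gives

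$$\mathbb E\,n_j(1)^q=\sum_Q\mathbb E\big[n_j(1)^{q-1};\mathcal E_Q(1)\big]\le\sum_Q\mathbb E\big[n_j(3)^{q-1}e^{\ell_{\psi_Q}};x^*\in3Q\big]\le C\,\mathbb E\big[n_j(3)^{q-1}e^Y\big].\tag{7}$$

Apply (6) to each cell, with $\ell=c\,\ell_{\psi_Q}$ and $Q$ ranging over that cell and its neighbors. This gives $\mathbb Ee^{cY^2}\le Cm_1$, and hence $\mathbb Ee^Y\le C\sqrt{m_1}$.

Using (7) with $q=1$ at all levels up to $j$, we obtain $m_1\le C\sqrt{m_1}$. Thus $m_1\le C$, and $e^Y$ has bounded moments of every order. For $q>1$, (5), (7) and Hölder's inequality give $m_q\le C_qm_q^{1-1/q}$, so $m_q\le C_q$. Summing (5) over dyadic $v$ now bounds the moments of $N_j$.

*Step 3: local norms.* Let $i\ge j$. The $4r_j$-neighborhood of a cell of level $j$ is covered by $C2^{d(i-j)}$ cubes of side $r_i$. On each of them, apply the Sobolev inequality and then Jensen's inequality to the exponential. The resulting variables $c\,r_i^{|\alpha|-\nu}\partial^\alpha f_i(y)$, $|\alpha|\le m+d$, satisfy the hypotheses of Step 1. This follows from (3), Cauchy–Schwarz and the independence of the components. Therefore

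$$\mathbb E\exp\big(c\,\xi_{i,j}(v)^2\big)\le Cv^{d/\nu}2^{d|i-j|}.$$

The bound also holds for $i<j$, since then $\xi_{i,j}(v)\le\xi_{i,i}(v)$. A union bound over $i$ and dyadic $v$ gives $\mathbb P(X_j>t)\le Ce^{-ct^2}$. ∎

**Lemma 7** *Let $x\in A_j(v)$, and let $k$ be an integer with $\nu<k\le m$. There is a polynomial $P$ of degree below $k$ such that, on $Q(x,4r_j)$,*

$$|\partial^\alpha(f-P)|\le CX_j\sqrt v\;r_j^{\nu-|\alpha|}\qquad\text{for all }|\alpha|<\nu.$$

**Proof** Let $P$ be the Taylor polynomial of $\sum_{i\le j}f_i$ at $x$. The error is at most $CX_j\sqrt v$ times

$$\sum_{i\le j}(1+j-i)\,r_i^{\nu-k}r_j^{k-|\alpha|}+\sum_{i>j}(1+i-j)\,r_i^{\nu-|\alpha|}\le Cr_j^{\nu-|\alpha|}.\qquad∎$$

For $\nu>2$, let $F^*$ be the face whose relative interior contains $x^*$. Let $\chi$ be the minimum of $1$ and the smallest singular value of the Hessian of $f|_{F^*}$ at $x^*$. At a vertex, set $\chi=1$.

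**Lemma 8** *If $\nu>2$, then $\mathbb P(\chi\le t)\le Ct^2$ for $0<t<1$.*

**Proof** We use a Kac–Rice argument. Fix a face $F$ of dimension $k\ge1$. Let $\nabla f$ and $H$ be the gradient and Hessian along $F$, and let $\mathbb B$ be the unit ball of $\mathbb R^k$.

Suppose a critical point in the relative interior of $F$ has $\sigma_{\min}(H)\le t$. For all small $h$, every $x\in F$ within distance $h$ of it satisfies

$$\sigma_{\min}(H(x))\le2t,\qquad\nabla f(x)\in h\big(H(x)\mathbb B+t\mathbb B\big).$$

The last set has volume at most $Ch^kt(1+\|H(x)\|)^{k-1}$. By stationarity, $\nabla f(x)$ is independent of $H(x)$, and it has a bounded density. Integrate over $x\in F$, divide by $h^k$, and apply Fatou's lemma. Such a critical point therefore exists with probability at most

$$Ct\,\mathbb E\big[(1+\|H\|)^{k-1};\ \sigma_{\min}(H)\le2t\big].$$

The spectral measure is not supported on a quadric, so $H$ is a nondegenerate Gaussian symmetric matrix. We may thus write $H=H'+gI$, with $g$ a nondegenerate Gaussian independent of $H'$. Given $H'$, the event confines $g$ to $k$ intervals of length $4t$. The expectation is therefore at most $Ct$. Summing over faces completes the proof. ∎

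## Appendix B. Missing Proofs

**Proof (Proposition 1)** Put $T=4^{\nu J}$.

*Cost.* Localization uses at most $C\sum_{j\le J}u(2+J-j)4^{\nu j}\le CuT$ evaluations. The search uses at most $CuT$ grid points $y$. For $\nu>2$, we must check that each $y$ leads to boundedly many evaluations.

The sets of local maximizers of polynomials of bounded degree on boxes form a semialgebraic family. The members of such a family have boundedly many connected components (Bochnak et al., 1998, Section 9.3). The function $G_y$ is constant on each of these components, since it has only countably many local maximum values. Hence every component of a superlevel set contains one of them. Components of superlevel sets are nested or disjoint, so the minimal ones selected by the search are disjoint and boundedly many.

All evaluations lie in $E$. The total cost is therefore at most $C_0u\theta T$.

*Localization.* By the choice of nodes, the Lagrange polynomials of a cell are bounded by $1$ on $E\cap Q$. The inequality of Brudnyi and Ganzburg (1973) states that

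$$\sup_Q|P|\le\big(4d|Q|/|E\cap Q|\big)^{\deg P}\sup_{E\cap Q}|P|.$$

So the Lagrange polynomials are bounded by $C$ on $Q$, and their derivatives of order $\alpha$ by $Cr_j^{-|\alpha|}$.

The average noises at the successive nodes of level $j$ can be drawn in advance, independently of $f$, as an array of $Cu(2+J-j)$ Gaussians. Let $Z_jr_j^\nu$ be the largest absolute entry. Then $\|Z_j\|_q\le C_q\sqrt{\log(2u(2+J-j))}$.

For a candidate $Q$, put $v_Q=\max\{1,r_j^{-\nu}\min_Q\Delta\}$. Interpolation reproduces $\mathcal P$, so Lemma 7 gives

$$|\partial^\alpha(f-\hat f_Q)|\le C\big(X_j\sqrt{v_Q}+Z_j\big)r_j^{\nu-|\alpha|}\quad\text{on }Q,\qquad|\alpha|<\nu.\tag{8}$$

Fix nested cells $Q_j^*\ni x^*$. Suppose $Q_j^*$ is a candidate and $Q$ ranks at least as high. By (8), $v_Q\le1+C(X_j\sqrt{v_Q}+Z_j)$, so $v_Q\le C(1+X_j^2+Z_j)$. The number of such cells is at most

$$CN_j(1+X_j^2+Z_j)^{1+d/\nu}.\tag{9}$$

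For $\nu>2$, put $\tau=(\nu-2)/(\nu-1)$. Since $\tau<\min(1,\nu-2)$, the Hölder norm $\|f\|_{C^{2,\tau}}$ has all moments. Let $\mathcal G$ be the event that the following hold:

- The quantity (9) is at most $u(1+J-j)$ for every $j\le J$.
- If $\nu<2$, then $X_{J'}\le u$.
- If $\nu>2$, then $\|f\|_{C^{2,\tau}}\le u$ and $X_J+Z_J\le cu$, for a small constant $c$.

Lemma 6, Markov's inequality and a sum over $j$ give $\mathbb P(\mathcal G^c)\le C_qu^{-q}$. On the torus, $\mathcal G$ depends only on translation-invariant functionals and the noise arrays. Assume from now on that $\mathcal G$ holds and that $\theta$ is sufficient. By induction on $j$, the cell $Q=Q_J^*$ is retained.

*Search for $\nu<2$.* By Lemma 7 with $k=2$, $f$ is within $Cuh^\nu$ of an affine function on $Q(x^*,4h)$.

On the cube, $x^*$ is a convex combination of evaluated grid points in this set. One of them therefore has gap at most $Cuh^\nu$.

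On the torus, $x^*\in E$, so some evaluated point is $x^*+v$ with $\|v\|_\infty\le2h$. Then

$$f(x^*+v)\ge2f^*-f(x^*-v)-Cuh^\nu\ge f^*-Cuh^\nu.$$

Since $h^\nu\le T^{-a}$, the claim holds with $\Gamma=1$.

*Search for $\nu>2$.* Put $e=f-\hat f_Q$. By (8), $|\nabla e|\le\mu r/2$ and $\|\nabla^2e\|\le\mu/2$ on $Q$. Some grid point $y$ is therefore within $\sqrt d\,h$ of $y^*=x^*+\nabla e(x^*)/\mu$. Write $\rho=|x-x^*|$ and $\zeta=\mu\sqrt d\,h$. For $x\in Q$,

$$\begin{aligned}G_y(x)-G_y(x^*)={}&-\Delta(x)-\big[e(x)-e(x^*)-\langle\nabla e(x^*),x-x^*\rangle\big]\\&-\tfrac\mu2\rho^2+\mu\langle y-y^*,x-x^*\rangle\\ \le{}&-\Delta(x)-\tfrac\mu4\rho^2+\zeta\rho.\end{aligned}\tag{10}$$

Let $\mathcal C$ be the component of $\{x\in Q\cap F^*:G_y(x)\ge G_y(x^*)\}$ that contains $x^*$. Let $x'$ maximize $G_y$ on $\mathcal C\cap E$. The component through $x'$ at level $G_y(x')$ lies in $\mathcal C$, and it is minimal among those that meet $E$. So $\mathcal C$ contains an evaluated point. By (10), every point of $\mathcal C$ satisfies

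$$\Delta(x)\le\zeta\rho\qquad\text{and}\qquad\Delta(x)\le\zeta^2/\mu.$$

On $F^*$, Taylor's theorem gives $\Delta(x)\ge\chi\rho^2/4$ whenever $\rho\le\rho_0:=c(\chi/u)^{1/\tau}$. There are two cases.

- If $4\zeta/\chi<\rho_0$, connectedness confines $\mathcal C$ to $\rho\le4\zeta/\chi$. Hence $\Delta\le4\zeta^2/\chi$ on $\mathcal C$.
- Otherwise $\chi^{1+\tau}\le Cu\zeta^\tau\le Cu^2r^{\nu-2}=Cu\mu$. Hence $\Delta\le Cu\zeta^2\chi^{-1-\tau}$ on $\mathcal C$.

Finally, $\zeta^2\le Cu^2r^{2\nu-2}T^{-2/d}=Cu^2T^{-a}$. The claim holds with $\Gamma=\chi^{-1-\tau}$. Since $1+\tau<2$, Lemma 8 shows that $\Gamma$ has a moment of order above one. ∎

**Proof (Theorem 3)** Consider $\mathrm{Block}(B,\theta)$. Let $W$ be the least width whose run is skipped or has its event $\mathcal G$ satisfied. Then $\mathbb P(W>u)\le C_qu^{-q}$ for every $q$.

A performed run has $4^{-\nu J}\le Cu^2\theta/B$. A skipped run has $u^2\theta/B\ge c$, and the regret is always at most $2\|f\|_\infty$. Thus, if $\theta$ is sufficient, the simple regret after the block is at most

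$$\Xi\,(\theta/B)^a,\qquad\Xi=C(\Gamma+\|f\|_\infty)W^{3+2a}.\tag{11}$$

By Hölder's inequality, $\mathbb E\,\Xi^{1+\epsilon}\le C$ for some fixed $\epsilon>0$. On the torus, $\Xi$ is independent of $x^*$ for each fixed $(B,\theta)$.

An epoch costs at most $3B$. If $\Lambda\ge6\lambda_{\min}$, an epoch with $B\ge\Lambda/12$ is completed within the budget. For smaller $\Lambda$, the claims follow from $s_\Lambda\le2\|f\|_\infty$. This proves the bound on the cube.

On the torus, $k^*>k$ means that $x^*$ lies in a cell that is inadmissible for $\theta_k$. The maximal such cells have disjoint interiors, and $\lambda>\theta_k$ on more than half of each. Since $x^*$ is uniform,

$$\mathbb P(k^*>k)\le2\,|\{\lambda>\theta_k\}|\le2\cdot2^{-kp}.\tag{12}$$

Step 1 of the epoch and (11) therefore give

$$\mathbb E[s_\Lambda]\le CB^{-a}\sum_k\mathbb P(k^*=k)(\theta_k/w_k)^a\le C_p(\|\lambda\|_p/B)^a.$$

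For the asymptotic bound, use Step 3 when $\hat k=k^*$ and Step 1 otherwise. Let $\Xi^*$ be the variable in (11) for the block of Step 1 with index $k^*$. Then

$$B^a\,\mathbb E[s_\Lambda]\le C\,\mathbb E\,\theta_{k^*}^a+\mathbb E\big[\Xi^*(\theta_{k^*}/w_{k^*})^a;\ \hat k\ne k^*\big].$$

The first term is at most $C\int\lambda^a$, by the first inequality in (12). The integrand of the second is bounded in $L^{1+\epsilon'}$ for small $\epsilon'>0$, because $p>a$. The infinite sequence of observations in Step 2 determines $f$, so martingale convergence gives $\mathbb P(\hat k\ne k^*)\to0$. The second term therefore tends to zero. ∎

**Proof (Theorem 4)** Let $O$ be an open set on which $\lambda\ge\theta$. On the torus, $O$ is any nonempty such set. On the cube, take $O=(0,1)^d$ and $\theta=\lambda_{\min}$. Put $p_O=\mathbb P(x^*\in O)$. This is positive on the cube too, by the Cameron–Martin formula applied to a tall interior bump.

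Set $T=\Lambda/\theta$ and $\eta=c_0T^{-a}$. We show that, for a constant $c_0$ independent of $\lambda$, $\theta$ and $O$, every family of policies satisfies

$$\liminf_{\Lambda\to\infty}\mathbb P(s_\Lambda>\eta)\ge p_O/2.\tag{13}$$

This proves the theorem on the cube. On the torus, take $O=\{\lambda>\theta\}$, integrate (13) against $d(c_0\theta^a)$, and apply Fatou's lemma.

*Step 1: hiding the fine scales.* Choose a compact $K\subset O$ with $\mathbb P(x^*\in K)\ge3p_O/4$. Write $K_t$ for its closed $t$-neighborhood, and fix $\delta>0$ with $K_{4\delta}\subset O$. Let $J$ be least with $Tr_J^{2\nu}\le\epsilon$, where $\epsilon$ is a small constant. Put $r=r_J$, $z=z_J$ and $g=f-z$.

By (2), $z$ has the white-noise representation

$$z(x)=c\int_0^{r^2/4}\!\!\int t^{(\nu-1)/2-d/4}\,e^{-\varkappa^2t/2}\,e^{-|x-y|^2/(2t)}\,\mathcal W(dy,dt),$$

periodized on the torus. Write $z=z'+z''$, where $z'$ uses the noise at $y\in K_{3\delta}$. Everywhere, $\operatorname{Var}z'\le Cr^{2\nu}$. Gaussian decay of the integrand and the Sobolev inequality give, for every $q$,

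$$\sup_{x\notin O}\operatorname{Var}z'(x)=o(r^q),\qquad\mathbb E\|z''\|^2_{C^1(K_{2\delta})}=o(r^q).\tag{14}$$

Let $\mathcal F=\sigma(g,z'')$. Let $S$ be the set that the policy evaluates within the budget. Let $S'$ be the set it evaluates when its objective is $g+z''$. Given $\mathcal F$, the set $S'$ is independent of $z'$.

Either run makes at most $T$ evaluations in $O$ and at most $\Lambda/\lambda_{\min}$ in total. By the chain rule, the conditional relative entropy of the second experiment with respect to the first, with the fields included in the outcome, is

$$\frac1{2\sigma^2}\,\mathbb E\Big[\sum_i z'(x_i')^2\,\Big|\,\mathcal F\Big]\le C\epsilon+o(1),$$

where the $x_i'$ are the evaluations of the second run. Fix $\epsilon$ small. By Pinsker's inequality, replacing $S$ by $S'$ changes probabilities given $\mathcal F$ by at most $1/16$ for large $\Lambda$.

*Step 2: one evaluation rarely succeeds.* Let $\mathcal R=\{X_J\le R\}$ if $\nu<2$, and $\mathcal R=\{\sup\|\nabla^2f\|\le R\}$ if $\nu>2$. Choose $R\ge1$ so that $\mathbb P(\mathcal R^c,\,x^*\in O)\le p_O/16$. On the torus, independence from $x^*$ lets us choose $R$ without reference to $O$.

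We claim that, on the event $\{\sup_{K_{2\delta}}|z''|\le\eta\}$, every $x\in K_\delta$ satisfies

$$\mathbb P\big(\Delta(x)\le\eta,\ \mathcal R\mid\mathcal F\big)\le\begin{cases}C_R(\eta/r^\nu)^{d/\nu},&\nu<2,\\ C_R(\eta/r^{2\nu-2})^{d/2},&\nu>2.\end{cases}\tag{15}$$

For $\nu>2$, the event forces $|\nabla f(x)|\le\sqrt{2R\eta}$, as a step of length $\sqrt{2\eta/R}$ along the gradient shows. By the spectral bound and (14), $\operatorname{Cov}\nabla z'(x)\succeq cr^{2\nu-2}I$. Bounding the Gaussian density gives (15).

Now let $\nu<2$, and take $\Lambda$ large enough that $5\eta\le r^\nu$. On the event in (15), $x\in A_J(1)$. Summing over scales as in Lemma 7 gives, on $Q(x,4r)$,

$$|z|\le CRr^\nu,\qquad|\partial^\alpha g|\le CRr^{\nu-|\alpha|}\quad(2\le|\alpha|\le m).$$

Also $|\nabla g(x)|\le CRr^{\nu-1}$, since otherwise a step of length $r$ would raise $f$ by more than $r^\nu$. These conditions on $g$ are $\mathcal F$-measurable. If they fail, the left side of (15) is zero, so assume that they hold.

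Multiply $g-g(x)$ by a cutoff to obtain $\psi$, supported in $Q(x,2r)$ and equal to $g-g(x)$ on $Q(x,r)$. By (4), the functions $r^{|\alpha|}\partial^\alpha\psi$, $|\alpha|\le d$, have norm at most $CR$ in the RKHS of $z$.

Let $\mathcal E_x$ be the set of functions $w$ with $w(x)\ge\max_{Q(x,r)}w-5\eta$. Adding an independent copy of $z''$ to $z'$ restores the law of $z$. That copy is bounded by $\eta$ on $K_{2\delta}$ with probability at least $1/2$. Hence, with $\psi$ held fixed, the left side of (15) is at most

$$2\,\mathbb P(z+\psi\in\mathcal E_x)\le2\,\mathbb E\big[e^{\ell_\psi};\,z\in\mathcal E_x\big].$$

Let $\ell(y)$ be the Cameron–Martin variable of $\psi(\cdot+x-y)$. By stationarity, the last expectation equals $\mathbb E[e^{\ell(y)};z\in\mathcal E_y]$ for every $y$. Average over $y\in Q=[0,r]^d$, and note that $Q\subset Q(y,r)$. The expectation is then at most

$$\mathbb E\Big[\sup_{y\in Q}e^{\ell(y)}\cdot r^{-d}\,\big|\{y\in Q:z(y)\ge\max_Qz-5\eta\}\big|\Big].$$

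The first factor has $L^2$ norm at most $C_R$, by the Sobolev and Jensen inequalities. The second has $L^2$ norm at most $C(\eta/r^\nu)^{d/\nu}$, by Lemma 6 for the rescaled tail. Cauchy–Schwarz completes the proof of (15).

*Step 3: a union bound.* Since $r^{2\nu}\asymp1/T$, a small $c_0$ makes the right side of (15) at most $1/(16T)$.

Let $\mathcal H\in\mathcal F$ be the event that $g$ has a maximizer in $K_\delta$ and $\sup_{K_{2\delta}}|z''|\le\eta$. We have $g\to f$ uniformly, and $x^*$ is unique. Together with (14), this gives

$$\mathbb P(\mathcal H)\le p_O+o(1),\qquad\mathbb P(x^*\in K,\mathcal H^c)=o(1),\qquad\mathbb P\Big(x^*\in K,\inf_{\mathcal X\setminus K_\delta}\Delta\le\eta\Big)=o(1).$$

Replace $S$ by $S'$ using Step 1, and sum (15) over the at most $T$ points of $S'\cap K_\delta$. We obtain

$$\mathbb P(x^*\in K,\ s_\Lambda\le\eta)\le\frac{p_O}{16}+\Big(\frac1{16}+\frac1{16}\Big)p_O+o(1).$$

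Since $\mathbb P(x^*\in K)\ge3p_O/4$, (13) follows. ∎

**Proof (Theorem 5)** *(i)* Use epochs with doubling budgets $B\ge C_\epsilon\lambda_1$. Put $T=B/\lambda_0$ and $D=\lceil\epsilon'\log T\rceil$, where $\epsilon'>0$ is small. Divide at most $T/2$ evaluations equally among the $(D+1)^d$ tensor Chebyshev nodes of $U$, and let $\hat f$ interpolate the averages.

By the Chebyshev growth bound and Markov's inequality for polynomials, interpolation has norm at most $C^D$ from node values to $C^2(\mathcal X)$. Since $\operatorname{Var}\partial^\alpha f\le C^{|\alpha|}\alpha!$, the $C^2$ norm of the degree-$D$ Taylor remainder of $f$ is at most $C_qC^D/\sqrt{D!}$ in $L^q$. For small $\epsilon'$ it follows that

$$\big\|\,\|f-\hat f\|_{C^2}\big\|_q\le C_qC^D\big(T^{-1/2}+1/\sqrt{D!}\big)\le C_{q,\epsilon}T^{-1/2+\epsilon/4}.$$

Put $\mu=T^{-1/2+\epsilon/2}$. The gradient and Hessian of $f-\hat f$ have norm at most $\mu/2$, except with probability smaller than every power of $1/T$. By Cauchy–Schwarz, the exceptional event contributes at most $C_\epsilon T^{-1-2/d}$ to the regret, which is within the claimed bound.

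Take a uniform grid in $[-1,2]^d$ with about $B/(2\lambda_1)$ points, and no more. For each grid point $y$, evaluate a maximizer of $\hat f(x)-\frac\mu2|x-y|^2$ over $\mathcal X$. The calculation (10) shows that some evaluated point satisfies

$$\Delta(x)\le\zeta|x-x^*|,\qquad\zeta=C\mu(\lambda_1/B)^{1/d}.$$

The functions $\phi_0=e^{-|x|^2/(2l^2)}$ and $\phi_i=x_i\phi_0$ lie in the RKHS, and $|x-x^*|\le C\max_i|\phi_i(x)-\phi_i(x^*)|$. Take $t=2C\zeta$. For some $i$ and some sign, $\pm t(\phi_i(x)-\phi_i(x^*))\ge2\Delta(x)$, and hence

$$\Delta(x)\le\max(f\pm t\phi_i)-f^*\mp t\phi_i(x^*).$$

The right side is nonnegative for every $i$ and sign. Summing over them gives

$$\Delta(x)\le\sum_i\big[\max(f+t\phi_i)+\max(f-t\phi_i)-2f^*\big].$$

By the Cameron–Martin formula, $t\mapsto\mathbb E\max(f+t\phi_i)$ is smooth. The sum therefore has expectation at most $C\zeta^2=CT^{-1+\epsilon}(\lambda_1/B)^{2/d}$. An epoch with $B\ge\Lambda/4$ is completed within the budget, which proves (i).

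*(ii)* The SE prior has full support in $C(\mathcal X)$. So there are constants $p_0,\eta_0,R>0$ such that, with probability at least $p_0$, $\sup\|\nabla^2f\|\le R$ and all points with $\Delta\le\eta_0$ lie in the concentric half of $V$. On this event, for small $\eta$, any point with $\Delta(x)\le\eta$ lies in $V$ and satisfies $|\nabla f(x)|\le\sqrt{2R\eta}$.

After $t$ observations, the posterior covariance dominates $(1+t/\sigma^2)^{-1}$ times the prior covariance. This is because each observation adds an operator of norm $\sigma^{-2}$ to the precision in feature space. As $t_\Lambda\le\Lambda/\lambda_0$, the final posterior covariance of $\nabla f(x)$ is at least $c(\lambda_0/\Lambda)I$ at every $x$.

At most $\Lambda/\lambda_1$ evaluations lie in $V$. Given the transcript, one of them has $|\nabla f|\le\sqrt{2R\eta}$ with probability at most

$$C\,(\Lambda/\lambda_1)(\eta\Lambda/\lambda_0)^{d/2}.$$

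This is at most $p_0/2$ for $\eta=c(\lambda_0/\Lambda)(\lambda_1/\Lambda)^{2/d}$ with $c$ small. Hence $\mathbb E[s_\Lambda]\ge p_0\eta/2$. ∎
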